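\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Up}{\mathbb{U}}
\newcommand{\Lo}{\mathbb{L}}
\newcommand{\DTW}{\mathrm{DTW}}
\newcommand{\MinLR}{\mathrm{MinLRPaths}}
\newcommand{\Fup}{\mathrm{F}{\uparrow}}
\newcommand{\Fdown}{\mathrm{F}{\downarrow}}
\newcommand{\Keogh}{\textnormal{\textsc{LB\_Keogh}}}
\newcommand{\Improved}{\textnormal{\textsc{LB\_Improved}}}
\newcommand{\Enhanced}{\textnormal{\textsc{LB\_Enhanced}}}
\newcommand{\Petitjean}{\textnormal{\textsc{LB\_Petitjean}}}
\newcommand{\Webb}{\textnormal{\textsc{LB\_Webb}}}

\begin{document}
\begin{frontmatter}
\title{A short proof of the Webb--Petitjean lower bounds for
Dynamic Time Warping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$\Petitjean$ and $\Webb$ are linear time lower bounds on Dynamic Time
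Warping (DTW). Webb and Petitjean proved them by sorting the alignments of
a warping path into thirteen and nine cases, respectively. We give a short
proof of both. It rests on one observation: wherever a series rises above
the envelope of the projection, that projection is a plain maximum
throughout the window. This merges clauses of $\Petitjean$ that were
previously treated separately. Up to reflection, what remains is the
inequality behind $\Keogh$ and a single use of the hypothesis on the cost
function. The same observation shows that $\Petitjean$ can be calculated
exactly without the envelopes of the projection.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Dynamic Time Warping (DTW) compares two time series through the cheapest
order preserving alignment of their elements \cite{sakoe}. Finding that
alignment is expensive, so nearest neighbor search usually begins with a
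cheap lower bound and rejects any candidate whose bound is already too
large.

A succession of linear time bounds serves this purpose, among them $\Keogh$
\cite{keogh}, $\Improved$ \cite{lemire} and $\Enhanced$ \cite{tan}. Webb
and Petitjean \cite{wp} built on all three. Their main result
\cite[Theorem~1]{wp} is that a quantity called $\Petitjean$ is a lower bound
on DTW for every cost function that satisfies a four point inequality. A
companion result \cite[Theorem~2]{wp} says the same of the cheaper $\Webb$.

This paper proves both theorems, for the same cost functions and all window
sizes, without the original case analysis. The proofs are self-contained.
They also yield a shorter formula for $\Petitjean$.

Section~\ref{sec:problem} fixes notation and assumptions.
Section~\ref{sec:existing} reviews earlier bounds and their proofs.
Section~\ref{sec:petitjean} treats $\Petitjean$ and Section~\ref{sec:webb}
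treats $\Webb$. Section~\ref{sec:conclusions} concludes.

\section{Problem description}\label{sec:problem}
Let $A=\langle A_1,\ldots,A_\ell\rangle$ and
$B=\langle B_1,\ldots,B_\ell\rangle$ be real series and let $w\geq0$ be an
integer. The \emph{window} of an index $j$ is
$W_j=\{i:1\leq i\leq\ell,\ |i-j|\leq w\}$, so $i\in W_j$ exactly when
$j\in W_i$. An \emph{alignment} is a pair $(i,j)$ with $i\in W_j$. A
\emph{warping path} is a sequence of alignments that leads from $(1,1)$ to
$(\ell,\ell)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is the sum of
$\delta(A_i,B_j)$ over its alignments, where the cost function satisfies
$\delta\geq0$ and $\delta(a,a)=0$. The least cost of a warping path is
$\DTW_w(A,B)$.

We assume throughout the hypothesis of \cite{wp}, that
\begin{equation}\label{Q}\tag{Q}
\delta(a,y)+\delta(b,x)-\delta(x,y)\leq\delta(a,b)
\end{equation}
whenever $a\leq x\leq y\leq b$ or $a\geq x\geq y\geq b$. This is a form of
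the quadrangle inequality \cite{yao}, and it holds for $|a-b|$ and
$(a-b)^2$. Taking $x=a$ and $y=b$ shows that $\delta$ is symmetric. Taking
$x=y$ shows that it is monotone:
\begin{equation}\label{M}\tag{M}
\delta(a,y)\leq\delta(a,b)\quad\text{if $y$ lies between $a$ and $b$.}
\end{equation}

By \emph{reflection} we mean negating both series and replacing
$\delta(a,b)$ by $\delta(-a,-b)$. This preserves \eqref{Q} and every
alignment cost, and exchanges ``upper'' with ``lower'' in all that follows.

\section{Key existing bounds and proofs}\label{sec:existing}
The upper and lower \emph{envelopes} of a series $S$ are the series
\[
\Up^S_j=\max_{i\in W_j}S_i,\qquad \Lo^S_j=\min_{i\in W_j}S_i .
\]
The \emph{projection} $\Omega$ moves each $A_i$ to the nearest point of
$[\Lo^B_i,\Up^B_i]$. We write $u_i$ for the cost of the move:
\[
\Omega_i=\min\bigl(\Up^B_i,\max(A_i,\Lo^B_i)\bigr),\qquad
u_i=\delta(A_i,\Omega_i).
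\]
Thus $u_i$ is $\delta(A_i,\Up^B_i)$ if $A_i>\Up^B_i$, is
$\delta(A_i,\Lo^B_i)$ if $A_i<\Lo^B_i$, and is zero otherwise.

$\Keogh$ \cite{keogh} is $\sum_iu_i$. For any alignment $(i,j)$ the
interval $[\Lo^B_i,\Up^B_i]$ contains $B_j$, so $\Omega_i$ lies between
$A_i$ and $B_j$, and \eqref{M} gives
\begin{equation}\label{eq:keogh}
u_i\leq\delta(A_i,B_j).
\end{equation}

$\Improved$ \cite{lemire} adds the cost of moving each $B_j$ into
$[\Lo^\Omega_j,\Up^\Omega_j]$. Lemire's short proof splits the cost of each
alignment at $\Omega_i$. For the squared cost this discards a cross term,
part of which $\Petitjean$ recovers, so his argument does not give the
stronger bound. $\Enhanced$ \cite{tan} improves on $\Keogh$ in another way,
by using the fact that a path has few options near its ends.

Webb and Petitjean \cite{wp} prove their bounds by charging to each
alignment the terms for its two elements, and examining the combinations of
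a clause for $A_i$ with a clause for $B_j$. We keep their charging strategy
and the way they apply \eqref{Q} in their hardest case. Chao et al.\
\cite[Theorem~2]{chao} have since formulated such charging in general, as
weak duality for an edge cover problem, and used it to derive a different
bound. Observation~\ref{obs:sum} below is an elementary version of that
principle. Maruthachalam's Lean development \cite{lean} covers $\Keogh$, but
not $\Petitjean$ or $\Webb$. We know of no proof of these two other than the
original.

\section{The $\Petitjean$ lower bound}\label{sec:petitjean}
The idea of the bound is easily seen for the squared cost. Let
$a\leq x\leq y\leq b$. Aligning $a$ with $b$ costs the area of $[a,b]^2$.
If the term for $a$ uses no more than $[a,y]^2$, then the term for $b$ may
use all of $[x,b]^2\setminus[x,y]^2$, whose area is
$\delta(b,x)-\delta(x,y)$. The first observation will show that, up to
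reflection, every nonzero term for an element of $B$ fits this picture.

\begin{observation}\label{obs:max}
If $B_j>\Up^\Omega_j$ or $B_j>\Up^A_j$, then $\Omega_i=\max(A_i,\Lo^B_i)$
for all $i\in W_j$, and hence
$\Up^\Omega_j=\max\bigl(\Up^A_j,\Up^{\Lo^B}_j\bigr)$.
\end{observation}
\begin{proof}
If the first equality fails at some $i\in W_j$, then
$A_i>\Omega_i=\Up^B_i\geq B_j$, so both $\Up^A_j$ and $\Up^\Omega_j$ are at
least $B_j$. The second equality follows by maximizing over $W_j$.
\end{proof}

The bound handles the ends of the series separately. Ignoring the window,
seven steps $(i,j)\to(i',j')$ raise the larger coordinate from 2 to 3:
\begin{gather*}
(1,2)\to(1,3),(2,3);\qquad (2,1)\to(3,1),(3,2);\\
(2,2)\to(2,3),(3,3),(3,2).
\end{gather*}
Let $\lambda(A,B)$ be $\delta(A_1,B_1)$ plus the least value of
$\delta(A_i,B_j)+\delta(A_{i'},B_{j'})$ over these steps. With $\bar A$ and
$\bar B$ denoting the series read backwards, the end term of \cite{wp} is
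\[
\MinLR(A,B)=\lambda(A,B)+\lambda(\bar A,\bar B).
\]
We take $\ell\geq6$, so that the two ends do not overlap, and put
$I=\{4,\ldots,\ell-3\}$.

\begin{observation}\label{obs:sum}
If $p$ and $q$ are nonnegative series with $p_i+q_j\leq\delta(A_i,B_j)$ for
every alignment $(i,j)$, then
\[
\MinLR(A,B)+\sum_{i\in I}p_i+\sum_{j\in I}q_j\leq\DTW_w(A,B).
\]
\end{observation}
\begin{proof}
Along a warping path, $\max(i,j)$ rises by at most one at a time. So the
path contains $(1,1)$ and one of the seven steps, and its alignments with
$i,j\leq3$ cost at least $\lambda(A,B)$. Likewise, the disjoint set of its
alignments with $i,j\geq\ell-2$ costs at least $\lambda(\bar A,\bar B)$.
Among the remaining alignments, every member of $I$ occurs as a first
coordinate and as a second coordinate. Sum $p_i+q_j\leq\delta(A_i,B_j)$
over these.
\end{proof}

\begin{theorem}[Webb and Petitjean]\label{thm:petitjean}
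If $\delta$ satisfies \eqref{Q}, then
\[
\Petitjean_w(A,B)=\MinLR(A,B)+\sum_{i\in I}u_i+\sum_{j\in I}v_j
\]
is at most $\DTW_w(A,B)$, where
\[
v_j=\begin{cases}
\delta(B_j,\Up^A_j)-\delta(\Up^\Omega_j,\Up^A_j)
  &\text{if }B_j>\Up^\Omega_j>\Up^A_j\\
\delta(B_j,\Lo^A_j)-\delta(\Lo^\Omega_j,\Lo^A_j)
  &\text{if }B_j<\Lo^\Omega_j<\Lo^A_j\\
\delta(B_j,\Up^\Omega_j)&\text{if }B_j>\Up^\Omega_j\leq\Up^A_j\\
\delta(B_j,\Lo^\Omega_j)&\text{if }B_j<\Lo^\Omega_j\geq\Lo^A_j\\
0&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}
By Observation~\ref{obs:sum}, it suffices to show that $v_j\geq0$ and
$u_i+v_j\leq\delta(A_i,B_j)$ for every alignment $(i,j)$. If $v_j=0$, this
is \eqref{eq:keogh}. Otherwise, by reflection, assume $B_j>\Up^\Omega_j$.
Put $x=\Up^A_j$ and $y=\Up^\Omega_j$. By Observation~\ref{obs:max},
\[
A_i\leq\Omega_i\leq y\qquad\text{and}\qquad A_i\leq x\leq y<B_j .
\]
The third clause can therefore apply only when $x=y$, so both it and the
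first clause say
\begin{equation}\label{eq:v}
v_j=\delta(B_j,x)-\delta(x,y).
\end{equation}
This is nonnegative by \eqref{M}. Using \eqref{M} and then \eqref{Q},
\[
u_i+v_j\leq\delta(A_i,y)+\delta(B_j,x)-\delta(x,y)\leq\delta(A_i,B_j).
\qedhere
\]
\end{proof}

\noindent{\bf Notes.}
\begin{enumerate}
\item Observation~1 of \cite{wp} deduces from $B_j>\Up^\Omega_j$ that an
aligned $A_i$ is either below the envelope of $B$, or inside it and at most
$B_j$. The proof there crosses these two possibilities with the two
orderings of $\Up^\Omega_j$ and $\Up^A_j$, and argues each of the four
combinations separately. Identifying $\Omega$ on the whole window removes
both distinctions.

\item The inequality $u_i+v_j\leq\delta(A_i,B_j)$ was proved for all
alignments. Summing it along a whole path shows that
$\sum_{i=1}^\ell(u_i+v_i)$, the variant \textsc{LB\_Petitjean\_NoLR} of
\cite{wp}, is also a lower bound.

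\item The conventions $\ell\geq6$, $\delta\geq0$ and $\delta(a,a)=0$ are
tacit in \cite{wp}. None can be dropped, as the following examples show. In
each, $w=1$ and \eqref{Q} holds.
\begin{itemize}
\item For $A\equiv0$, $B\equiv1$, the squared cost and $3\leq\ell\leq5$,
the bound is $6$ and DTW is $\ell$.
\item For $A\equiv0$, $B\equiv1$, $\delta(a,b)=-|a-b|$ and $\ell=6$, the
bound is $-6$ and DTW is $-11$.
\item For $B=-A=\langle0,0,0,1,0,0,0\rangle$ and $\delta\equiv1$, the bound
is $8$ and DTW is $7$.
\end{itemize}

\item One could read the hypothesis in \cite{wp} as requiring \eqref{Q} only
when $a$ and $b$ are elements of $A$ and $B$. Symmetry and \eqref{M}, which
the original proof also uses, are then standing assumptions on $\delta$.
Our proofs are unchanged under that reading.
\end{enumerate}

\subsection{Calculation without the envelopes of the projection}
The algorithm for $\Petitjean$ in \cite{wp} builds the envelopes of $\Omega$
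afresh for every pair of series. Observation~\ref{obs:max} makes this
unnecessary.

\begin{corollary}\label{cor:formula}
Let $Y_j=\max\bigl(\Up^A_j,\Up^{\Lo^B}_j\bigr)$ and
$Z_j=\min\bigl(\Lo^A_j,\Lo^{\Up^B}_j\bigr)$. Then
\[
v_j=\begin{cases}
\delta(B_j,\Up^A_j)-\delta(Y_j,\Up^A_j)&\text{if }B_j>Y_j\\
\delta(B_j,\Lo^A_j)-\delta(Z_j,\Lo^A_j)&\text{if }B_j<Z_j\\
0&\text{otherwise.}
\end{cases}
\]
\end{corollary}
\begin{proof}
By Observation~\ref{obs:max}, each of $B_j>Y_j$ and $B_j>\Up^\Omega_j$
implies $Y_j=\Up^\Omega_j$. So the two conditions are equivalent, and
\eqref{eq:v} gives the first clause. Reflection gives the second. If neither
applies, then $\Lo^\Omega_j\leq B_j\leq\Up^\Omega_j$ and $v_j=0$.
\end{proof}

Each envelope in this formula depends on only one of the two series, and so
can be stored with it. The bound for a pair then takes a single pass and
constant additional memory. By the same proof, $Y$ and $Z$ may replace
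$\Up^\Omega$ and $\Lo^\Omega$ in $\Improved$ without changing its value.

\section{The $\Webb$ lower bound}\label{sec:webb}
$\Webb$ is defined through two conditions on the window of $j$. The
condition $\Fup(j)$, called \emph{free above} in \cite{wp}, holds if every
$i\in I\cap W_j$ satisfies
\[
\Lo^B_i\leq A_i\leq\Up^B_i\quad\text{or}\quad
A_i<\Lo^B_i\leq\Lo^{\Up^A}_i .
\]
Its reflection $\Fdown(j)$, \emph{free below}, has
$A_i>\Up^B_i\geq\Up^{\Lo^A}_i$ as the second alternative. The preceding
argument applies with a different choice of $y$.

\begin{theorem}[Webb and Petitjean]\label{thm:webb}
If $\delta$ satisfies \eqref{Q}, then
\[
\Webb_w(A,B)=\MinLR(A,B)+\sum_{i\in I}u_i+\sum_{j\in I}q_j
\]
is at most $\DTW_w(A,B)$, where
\[
q_j=\begin{cases}
\delta(B_j,\Up^A_j)&\text{if }\Fup(j)\wedge B_j>\Up^A_j\\
\delta(B_j,\Lo^A_j)&\text{if }\Fdown(j)\wedge B_j<\Lo^A_j\\
\delta(B_j,\Up^A_j)-\delta(\Up^{\Lo^B}_j,\Up^A_j)
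  &\text{if }\neg\Fup(j)\wedge B_j>\Up^{\Lo^B}_j>\Up^A_j\\
\delta(B_j,\Lo^A_j)-\delta(\Lo^{\Up^B}_j,\Lo^A_j)
  &\text{if }\neg\Fdown(j)\wedge B_j<\Lo^{\Up^B}_j<\Lo^A_j\\
0&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}
We apply Observation~\ref{obs:sum} with $p_i=u_i$ for $i\in I$ and $p_i=0$
elsewhere. Fix an alignment $(i,j)$. If $q_j=0$, use \eqref{eq:keogh}.
Otherwise, by reflection, assume that the first or third clause applies. Put
$x=\Up^A_j$, and put $y=x$ for the first clause and $y=\Up^{\Lo^B}_j$ for
the third. Then $A_i\leq x\leq y<B_j$ and
$q_j=\delta(B_j,x)-\delta(x,y)\geq0$. By \eqref{Q}, it remains to show that
$p_i\leq\delta(A_i,y)$.

This is trivial for $i\notin I$. For $i\in I$ we have $\Lo^B_i\leq y$: in
the third clause by the definition of $y$, and in the first because
$\Fup(j)$ bounds $\Lo^B_i$ by $A_i$ or by $\Lo^{\Up^A}_i$, both of which
are at most $\Up^A_j$. Observation~\ref{obs:max} now gives
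$A_i\leq\Omega_i\leq y$, and \eqref{M} finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
$\Petitjean$ and $\Webb$ are lower bounds for the same reason. Each nonzero
term for $B_j$ has the form $\delta(B_j,x)-\delta(x,y)$, the term for any
$A_i$ in its window is at most $\delta(A_i,y)$, and \eqref{Q} says that the
alignment can pay for both. Observation~\ref{obs:max} supplies the ordering
that this requires.

It also shows that the envelopes of envelopes, which Webb and Petitjean used
in order to approximate $\Petitjean$, suffice to calculate it exactly. We
have not measured the effect of Corollary~\ref{cor:formula} on search times.

\end{document}
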